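# Making Residuals Independent without Conditional Independence: A Tail Criterion and Its Consequences for Causal Discovery

Claude

*Autonomous unpublished manuscript*

We ask for which random variables $x$, $y$ and $Z$ there exist functions $f$ and $g$ with $x-f(Z)\perp\!\!\!\perp y-g(Z)$. Suppose that the law of $Z$ has no atoms. We show that such functions exist for **every** joint law in which $x$ and $y$ are bounded or have an exponential moment. For all other laws we give a tail condition that is necessary, and that is sufficient unless the conditional characteristic functions have a common zero. Outside that exception, any moment of order above one is enough, and a first moment is not.

We then turn to causal discovery. For bounded variables, the two residuals can also be made jointly independent of all the conditioning variables but one, with a law that depends only on the bound. In linear models with Cauchy errors, $f$ and $g$ exist exactly when every error shared by $x$ and $y$ also enters $Z$.

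Thus the solvability of the residual equation is governed by tails and not by conditional independence. The main tool is an exact purification theorem, which replaces independent additive noise by a deterministic function of $Z$, although $Z$ may depend on $(x,y)$.

CCS Concepts: • **Mathematics of computing → Causal networks**;

Additional Key Words and Phrases: Independent residual, conditional independence, additive noise model, purification

## 1 INTRODUCTION

Constraint-based causal discovery deletes the edge between $x$ and $y$ once it finds a set $Z$ with $x\perp\!\!\!\perp y\,|\,Z$. Conditional independence (CI) is hard to test when $Z$ is continuous [16]. A popular shortcut is to subtract a function of $Z$ from each variable and apply an unconditional test to what remains. Zhang, Zhou, Guan and Huan [17] develop this shortcut, under the name ReCIT, for least squares residuals in linear structural equation models (SEMs).

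Their article also considers the relation

$$x-f(Z)\perp\!\!\!\perp y-g(Z) \tag{1}$$

with $f$ and $g$ left free. Its Theorem 2 supplies a solution $(Z,f,g)$ for nonadjacent variables. Its Section 2 records a conjecture from Reference [18]: in faithful nonlinear additive noise models, (1) with arbitrary nonlinear $f$ and $g$ implies CI. Both statements lead to a question that, to our knowledge, has not been asked. *Given the law of $(x,y,Z)$, when does (1) have a solution?*

One might expect solutions to be rare. Exact independence is a continuum of equations, and the unknown functions can only translate the conditional laws of $(x,y)$ given $Z$. They cannot change the shapes of these laws, which may all be different.

In this work, we show that solutions are the rule. We treat any number $d\ge2$ of variables, and assume only that the law of $Z$ has no atoms. Theorem 1 characterizes solvability by a tail condition, for all laws whose conditional characteristic functions have no common zero. For these laws, a moment of order above $d(r+1)-1$ gives a solution in $L^r$, and this order is optimal. For two variables, the thresholds are 1 for existence and 5 for square integrable $f$ and $g$. Theorem 2 shows that under an exponential moment no further hypothesis is needed. Theorem 3 adds independence from all conditioning variables but one, and Theorem 4 evaluates the criterion in linear SEMs.

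The functions that we construct are Borel and in general unbounded, which cannot be avoided. Our results concern (1) with free functions. They make no claim about the least squares test.

Section 2 discusses earlier work. Section 3 proves the criterion, and Section 4 applies it to causal discovery. Section 5 tests each hypothesis by a counterexample, and Section 6 concludes.

## 2 RELATED WORK

In Reference [8], CI is deduced from $x-f(Z)\perp\!\!\!\perp(y,Z)$, and in Reference [18] from $x-f(Z)\perp\!\!\!\perp(y-g(Z),Z)$. Reference [7] compares two regression residuals under structural assumptions. It is known that a particular pair of residuals can be independent without CI [13]. Free regression functions appear in Reference [12], which fits them by minimizing dependence. They also appear in the identification results of References [1, 11], where accidental independence is excluded by assumption. None of these works determines the laws for which (1) is solvable.

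Our proofs borrow several ideas. Ruzsa and Székely [15] make a signed measure positive by convolving it with widely spread noise, and Reference [14] applies their method to stochastic dominance. Wiener lemmas for subconvolutive weights go back to Chover, Ney and Wainger [2]. Our iteration uses fast oscillations, as in convex integration [3], and random linear tilts, as in stochastic localization [6]. The closest purification result is the theorem of Dvoretzky, Wald and Wolfowitz [5], which removes randomization while preserving finitely many integrals.

This article goes further in two respects:

(1) *Factorization.* We find noise that makes the sum have a product law, and we identify exactly which tails permit this.

(2) *Purification.* We remove the randomization while preserving the entire law of the sum. This involves infinitely many integrals, and Section 5.2 shows that it can be impossible even for smooth densities with all moments.

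## 3 MAKING RESIDUALS INDEPENDENT

Let $X$ be a random vector in $\mathbb R^d$, $d\ge2$, and let $Z$ be a random vector whose law has no atoms. We say that $Z$ **decouples** $X$ if $X-F(Z)$ has mutually independent coordinates for some Borel map $F$. For $X=(x,y)$ this is (1).

Put $Q_k=k+[0,1)^d$ for $k\in\mathbb Z^d$. A finite measure $\mu$ is **product-bounded** if some summable sequence $a_j\ge0$ satisfies

$$\mu(Q_k)\le a_{k_1}\cdots a_{k_d}\qquad\text{for all }k. \tag{2}$$

A **common zero** of $X$ is a point $\theta\in\mathbb R^d$ with $\mathbb E(e^{i\theta\cdot X}|Z)=0$ almost surely. We use two conditions.

**(T)** For some Borel function $0<\omega\le1$, the measure $\mathbb E[\omega(Z);X\in\cdot\,]$ is product-bounded.

**(N)** $X=X'+X''$, where $X''\perp\!\!\!\perp(X',Z)$ and $X'$ has no common zero.

We allow $X''=0$, so (N) holds whenever the characteristic function of $X$ has no zeros. It also holds if $X=m(Z)+X''$ with $X''\perp\!\!\!\perp Z$. Condition (T) follows from moments.

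**Remark 1.** Let $r\ge0$. If $\mu$ has a moment of order $q>d(r+1)-1$, then (2) holds with $\sum_j(1+|j|)^ra_j<\infty$. In particular, (T) holds if $\mathbb E(|X|^q|Z)<\infty$ almost surely for some $q>d-1$.

To see this, choose $p>r+1$ with $r+(d-1)p\le q$. Let $t_m$ be the total mass of the cubes with $|k|_\infty=m$, and set
$$a_j=(1+|j|)^{-p}+t_{|j|}(1+|j|)^{(d-1)p}.$$
This sequence has the stated summability. If $|k|_\infty=m$, one factor in (2) is at least $t_m(1+m)^{(d-1)p}$ and each other factor is at least $(1+m)^{-p}$. For the last assertion, take $r=0$ and $\omega=1/(1+\mathbb E(|X|^q|Z))$.

### 3.1 Decoupling by Independent Noise

Write $\hat p(\theta)=\int e^{i\theta\cdot u}p(u)\,du$. The support of $\hat p$ is the *spectrum* of $p$, and $p$ is *band-limited* if its spectrum is compact. Fix an even Schwartz probability density $\sigma$ on $\mathbb R$ with spectrum in $[-1,1]$. The letters $c$ and $C$ denote positive constants that may change.

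For $s>1$, let $v$ be the probability density proportional to $(1+|t|)^{-s}$, and let $\lambda(u)=\prod_i(1+|u_i|)^{-s-1}$. An **$s$-weight** is a function $w=w_0^{\otimes d}$, where $w_0$ is an even positive probability density with

$$w_0*w_0\le Cw_0,\qquad w_0(t-t')\le(1+|t'|)^sw_0(t). \tag{3}$$

The weight **controls** $\mu$ if $\mu*\lambda=o(w)$ at infinity. A probability density $\rho$ is **admissible** if it is band-limited and $cw\le\rho\le Cw$. The following facts are elementary.

- **(P1)** $v^{\otimes d}$ is an $s$-weight. Every $s$-weight is continuous and has $w_0\ge cv$.
- **(P2)** Every probability measure $\nu$ satisfies $\nu*w\ge cw$ and $\nu*\lambda\ge c\lambda$. Hence a weight that controls $\mu*\nu$ controls $\mu$.
- **(P3)** If $\mu$ has all moments, then $\mu*\lambda\le C\lambda$. Hence every $s$-weight controls $\mu$.

**Lemma 1.** *If (2) holds with $\sum_j(1+|j|)^ra_j<\infty$, then some $(r+2)$-weight with a finite $r$th moment controls $\mu$.*

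*Proof.* Let $s=r+2$. Choose a symmetric probability measure $\beta=\sum_jb_j\delta_j$ with a finite $r$th moment, with all $b_j>0$, and with $a_j/b_j\to0$ as $|j|\to\infty$. Let $w_0$ be the normalization of
$$v*\sum_{n\ge1}n^{-r-3}\beta^{*n}.$$
Its $r$th moment is finite, because that of $\beta^{*n}$ is $O(n^{r+1})$. The first inequality in (3) follows from $v*v\le Cv$ and $\sum_{i+j=n}(ij)^{-r-3}\le Cn^{-r-3}$. The second is inherited from $v$.

By (2), $\mu*\lambda(u)\le C\prod_iS(u_i)$, where $S(t)=\sum_ja_j(1+|t-j|)^{-s-1}$. The terms with $|j|\le J$ sum to $o(v(t))$. The others sum to at most $Cw_0(t)\sup_{|j|>J}a_j/b_j$. So $S/w_0$ is bounded and tends to zero, which proves control. □

Let $B$ be the space of continuous complex functions with $\|p\|=\sup|p|/w<\infty$. Let $B_0$ consist of those with $p=o(w)$ at infinity. Then
$$\|p\|_{L^1}\le\|p\|,\qquad\|p*p'\|\le C\|p\|\|p'\|.$$
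The space $B_0$ is the closure in $B$ of the compactly supported functions, so it is a commutative Banach algebra under an equivalent norm. The Schwartz space embeds continuously in it.

**Lemma 2.** *Let $w$ control $\mu$, and let $0\le\nu_1,\dots,\nu_J\le\mu$ be measures. If $\sum_j|\hat\nu_j|^2>0$ on a compact set $K$, there are $\eta_j\in B_0$ with $\sum_j\hat\eta_j\hat\nu_j=1$ on $K$.*

*Proof.* We first find the characters of $B_0$. The translations $T_t$ act strongly continuously on $B_0$, with norm at most $(1+|t|)^{sd}$. Let $\Phi$ be a character with $\Phi(p_0)\ne0$, and put $e(t)=\Phi(T_tp_0)/\Phi(p_0)$. Since $T_tp_0*p=p_0*T_tp$, we have $\Phi(T_tp)=e(t)\Phi(p)$ for all $p$. Thus $e$ is multiplicative, continuous and polynomially bounded, so $e(t)=e^{i\theta\cdot t}$ for a real $\theta$. Applying $\Phi$ to $p*p_0=\int p(t)T_tp_0\,dt$ gives $\Phi(p)=\hat p(\theta)$ for compactly supported $p$, and hence for all $p$.

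By Gelfand's theorem, if $p\in B_0$ and $1+\hat p$ has no zeros, then $1/(1+\hat p)=1+\hat p'$ for some $p'\in B_0$.

Take a Schwartz function $\kappa$ such that $0\le\hat\kappa\le1$, $\hat\kappa=1$ on $K$, and $\hat\kappa$ has compact support inside $\{\sum_j|\hat\nu_j|^2>0\}$. Control gives $p_j=\nu_j*\kappa\in B_0$. As $w$ is even, $\overline{\hat p_j}$ is also the transform of an element of $B_0$. The function $G=1-\hat\kappa+\sum_j|\hat p_j|^2$ is positive everywhere, so we can take $\hat\eta_j=\hat\kappa\,\overline{\hat p_j}/G$. □

**Lemma 3.** *If $w$ controls a probability measure $\mu$, there are admissible densities $\rho$ and $\pi^{\otimes d}$ with $\mu*\rho=\pi^{\otimes d}$. For $w=v^{\otimes d}$ and fixed $c_0,M>0$, one $\pi$ serves all $\mu$ with $\int e^{c_0|u|}d\mu\le M$.*

*Proof.* Lemma 2 gives $\eta\in B_0$ with $\hat\eta\hat\mu=1$ on a cube $K$ centered at the origin. Taking the real part, we may assume that $\eta$ is real. Note that $\int\eta=1$. For small $\delta>0$, put
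$$v_\delta(t)=\delta\,(v*\sigma)(\delta t),\qquad\pi=w_0*v_\delta,\qquad\Pi=\pi^{\otimes d},\qquad\rho=\eta*\Pi.$$
The spectrum of $\Pi$ lies in $K$, so $\mu*\rho=\Pi$. Since $v_\delta\le C_\delta w_0$, the density $\Pi$ is admissible by (3) and (P2).

We have $\pi(t-t')\le(1+\delta|t'|)^s\pi(t)$, and $w*\Pi\le C_1\Pi$ with $C_1$ independent of $\delta$. Splitting the convolution $\eta*\Pi$ at radius $L$ therefore gives
$$\frac{|\rho-\Pi|}{\Pi}\le\|\eta\|_{L^1}\big((1+\delta L)^{sd}-1\big)+(C_1+1)\sup_{|t|>L}\frac{|\eta(t)|}{w(t)}.$$
Choose $L$, and then $\delta$, to make the right side at most $1/2$. Then $\rho$ is an admissible density.

Under the exponential bound, $|\hat\mu|\ge1/2$ on a fixed cube, and each derivative of $\hat\mu$ is uniformly bounded. Take $\hat\eta=\chi/\hat\mu$ for a fixed even smooth cutoff $\chi$ supported in that cube. Then $\eta$ ranges over a bounded set of Schwartz functions, so $L$ and $\delta$ can be chosen uniformly. □

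### 3.2 Replacing the Noise by a Function of Z

Since its law has no atoms, $Z$ generates the same $\sigma$-field, up to null sets, as a sequence $\xi_1,\xi_2,\dots$ of independent fair signs [10, Theorem 17.41]. Let $\mathcal A_N$ be the partition generated by $\xi_1,\dots,\xi_N$. For $A\in\mathcal A_N$ and $n>N$, define
$$\nu_A=\mathbb P(A,\ X\in\cdot\,),\qquad\nu_{A,n}=\mathbb E[\xi_n1_A;\ X\in\cdot\,].$$
To deal with common zeros, we need a classical result.

**Noether–Cartan theorem (NCT)** [4, Chapter II; 9, Chapters VI–VII]. Let $\Omega\Subset\Omega'$ be convex open subsets of $\mathbb C^d$.

(1) An increasing sequence of coherent ideal sheaves on $\Omega'$ is eventually constant on $\Omega$.

(2) For $\varphi_1,\dots,\varphi_J\in\mathcal O(\Omega)$, the ideal sheaf they generate is coherent. Its space of sections over $\Omega$ is $\sum_j\mathcal O(\Omega)\varphi_j$, and this space is closed under locally uniform convergence.

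The next lemma shows that a fast oscillation in $Z$ causes a small error, and that a small correction cancels this error exactly.

**Lemma 4.** *Let $w$ control the law $\mu$ of $X$. Fix real band-limited functions $\Delta_A\in B$, $A\in\mathcal A_N$, with integral zero. Put $e_n=\sum_A\nu_{A,n}*\Delta_A$. Then $\|e_n\|\to0$.*

*Suppose in addition that $X$ has no common zero, or that $\mathbb Ee^{c_0|X|}<\infty$ for some $c_0>0$. Then there are a level $N'$ and real band-limited $\gamma_{n,A'}\in B$ with integral zero such that*
$$\sum_{A'\in\mathcal A_{N'}}\nu_{A'}*\gamma_{n,A'}=e_n,\qquad\max_{A'}\|\gamma_{n,A'}\|\to0. \tag{4}$$

*Proof.* Let the cube $K$ contain the spectra of all the $\Delta_A$, and let $\kappa$ be a Schwartz function with $\hat\kappa=1$ on $K$. The functions
$$\nu_{A,n}*\kappa(u)=\mathbb E[\xi_n1_A\kappa(u-X)]$$
tend to zero pointwise by Bessel's inequality. They share a Lipschitz constant, and are bounded in modulus by $C\mu*\lambda=o(w)$. Hence they tend to zero in $B$. Since $\Delta_A=\kappa*\Delta_A$, we obtain $\|e_n\|\to0$.

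*Case 1: no common zero.* By martingale convergence, each $\theta$ has a cell $A'$ of some level with $\hat\nu_{A'}(\theta)\ne0$. This persists near $\theta$, and each finer level then has such a cell too. By compactness, some level $N'$ has $\sum_{A'}|\hat\nu_{A'}|^2>0$ on $K$. Take $\eta_{A'}$ from Lemma 2, and set $\gamma_{n,A'}=\operatorname{Re}(\eta_{A'}*e_n)$.

*Case 2: an exponential moment.* All the transforms $\hat\nu_{A'}$ and $\hat\nu_{A,n}$ extend holomorphically to $\Omega'=\{|\operatorname{Im}\theta|<c_0/2\}$, where they are uniformly bounded. Bessel's inequality and Montel's theorem give $\hat\nu_{A,n}\to0$ locally uniformly there.

Choose a convex open set with $K\subset\Omega\Subset\Omega'$. The ideal sheaves generated by $\{\hat\nu_{A'}:A'\in\mathcal A_m\}$ increase with $m$. By NCT, they are constant on $\Omega$ from some level $N'$ on. Each $\hat\nu_{A,n}$ is a signed sum of generators of level $n$. It therefore lies in the closed ideal $I=\sum_{A'\in\mathcal A_{N'}}\mathcal O(\Omega)\hat\nu_{A'}$.

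The map $(h_{A'})\mapsto\sum h_{A'}\hat\nu_{A'}$ onto $I$ is a continuous linear surjection of Fréchet spaces. It is thus open, and null sequences lift to null sequences:
$$\hat\nu_{A,n}=\sum_{A'}h_{n,A,A'}\,\hat\nu_{A'},\qquad h_{n,A,A'}\to0\ \text{ in }\mathcal O(\Omega).$$
Fix $\chi\in C_c^\infty(\Omega\cap\mathbb R^d)$ with $\chi=1$ on $K$, and define $\hat\eta_{n,A,A'}=\chi h_{n,A,A'}$. By Cauchy's estimates, $\eta_{n,A,A'}\to0$ in the Schwartz space, and hence in $B$. Set $\gamma_{n,A'}=\operatorname{Re}\sum_A\eta_{n,A,A'}*\Delta_A$.

In both cases, Fourier transformation verifies the identity in (4) before real parts are taken. Taking real parts preserves it, because $\nu_{A'}$ and $e_n$ are real. The corrections inherit compact spectrum and zero integral from the $\Delta_A$. □

**Lemma 5 (exact purification).** *Let $w$ control the law $\mu$ of $X$, and let $\rho$ be admissible.*

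*(a) For some Borel $H$, the law of $X+H(Z)$ is at most $2\,\mu*\rho$.*

*(b) If (N) holds or $X$ has an exponential moment, then for some Borel $H$ this law equals $\mu*\rho$.*

*Proof.* We begin with (b). Under (N), the weight controls the law of $X'$ by (P2). It suffices to treat $X'$ and then add $X''$. So we may assume that (4) is available.

A *rule* of level $N$ assigns an admissible density $\rho_A$ to each $A\in\mathcal A_N$. We regard it as a random density determined by $Z$. Its *output* is $\sum_A\nu_A*\rho_A$. We start from the constant rule $\rho^{(0)}=\rho$, whose output is $\mu*\rho$.

*Step 1: refining a rule.* List the functions $\cos(\tau\cdot u)$ and $\sin(\tau\cdot u)$, $\tau\in\mathbb Q^d$, as $\psi_0,\psi_1,\dots$, with each occurring infinitely often. Given the rule $\rho^{(k)}=(\rho_A)$ of level $N_k$, put
$$\Delta_A=\tfrac14\rho_A\Big(\psi_k-\int\psi_k\rho_A\Big).$$
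This function is band-limited, has integral zero, and satisfies $|\Delta_A|\le\rho_A/2$. Apply Lemma 4. Choose $n=N_{k+1}>\max(N_k,N')$ so large that $\|\gamma_{n,A'}\|\le2^{-k}$ and $|\gamma_{n,A'}|\le\rho_A/4$ for all $A$ and $A'$. This is possible because the finitely many $\rho_A$ are bounded below by $cw$. On $A\cap A'$, define

$$\rho^{(k+1)}=\rho_A+\xi_n\Delta_A-\gamma_{n,A'}=:\rho^{(k)}+\xi_{N_{k+1}}\Delta^{(k)}-\gamma^{(k)}. \tag{5}$$

This is a rule of level $N_{k+1}$. By (4), its output is still $\mu*\rho$.

*Step 2: convergence.* For a bounded Borel function $\varphi$,
$$\int\varphi\rho^{(k)}+\sum_{j<k}\int\varphi\gamma^{(j)}=\int\varphi\rho+\sum_{j<k}\xi_{N_{j+1}}\int\varphi\Delta^{(j)}.$$
The left side is bounded and the right side is a martingale. The corrections are summable, so $\int\varphi\rho^{(k)}$ converges almost surely. Using a countable dense subset of $C_0(\mathbb R^d)$, we see that $\rho^{(k)}$ almost surely converges vaguely to a random measure $\Lambda$ of mass at most one.

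By (5), the densities $\mathbb E\rho^{(k)}$ form a Cauchy sequence in $L^1$. Hence $\mathbb E\Lambda$ has mass one. So $\Lambda$ is almost surely a probability measure, and the convergence is weak.

*Step 3: the limit is a point mass.* Fix a function $\psi$ in the list. Whenever $\psi_k=\psi$, Equation (5) gives
$$\tfrac14\operatorname{Var}_{\rho^{(k)}}(\psi)\le\Big|\int\psi\rho^{(k+1)}-\int\psi\rho^{(k)}\Big|+2^{-k}.$$
Letting $k\to\infty$ along these indices gives $\operatorname{Var}_\Lambda(\psi)=0$. The list is countable and separates points, so $\Lambda$ is almost surely a point mass. Its location is measurable in the signs, and so equals $H(Z)$ for a Borel $H$.

The output of $\rho^{(k)}$ has transform $\mathbb E[e^{i\theta\cdot X}\widehat{\rho^{(k)}}(\theta)]$, which tends to $\mathbb Ee^{i\theta\cdot(X+H(Z))}$. Thus the outputs converge weakly to the law of $X+H(Z)$. This proves (b).

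For (a), run the same construction with $\gamma^{(k)}=0$. At step $k$, the output changes by $e_n$. Since $\mu*\rho\ge cw$ and $\|e_n\|\to0$, we can arrange that $|e_n|\le2^{-k-1}\mu*\rho$. All outputs are then at most $2\,\mu*\rho$, and so is their weak limit. □

### 3.3 The Criterion

**Theorem 1.** *Let the law of $Z$ have no atoms.*

*(a) If $Z$ decouples $X$, then (T) holds.*

*(b) Under (N), $Z$ decouples $X$ if and only if (T) holds. The residuals can then be made i.i.d., with a positive analytic density.*

*(c) Let $r>0$. Under (N), if $\mathbb E|X|^q<\infty$ for some $q>d(r+1)-1$, then $Z$ decouples $X$ by a map with $\mathbb E|F(Z)|^r<\infty$.*

*Proof.* (a) Let $R=X-F(Z)$ have independent coordinates. The sequence $b_j=\sum_i\mathbb P(|R_i-j|<1)$ is summable, and
$$\mathbb P(X\in Q_k,\ F(Z)\in Q_l)\le\prod_ib_{k_i-l_i}.$$
Put $\omega=2^{-|l_1|-\dots-|l_d|}$ where $F(Z)\in Q_l$. Summing over $l$ shows that the weighted law satisfies (2) with $a_j=\sum_{m\in\mathbb Z}2^{-|m|}b_{j-m}$.

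(b) If the law of $X$ is itself product-bounded, then Lemmas 1, 3 and 5(b) give the result with $F=-H$. The residual density is positive and band-limited, hence analytic.

In general, use level sets of $\omega$ to form a partition into events $S_1,S_2,\dots$ determined by $Z$, such that $\omega$ is bounded away from zero on each and $p_n=\mathbb P(S_n)\le2^{1-n}$. Discard the null events. Given $S_n$, the law of $Z$ has no atoms and the law of $X$ is product-bounded. Lemmas 1, 3 and 5(a) then give a shift whose sum with $X$ has conditional law at most $2\pi_n^{\otimes d}$. Join these shifts into one map $H$. The law of $Y=X+H(Z)$ is at most twice

$$\sum_np_n\pi_n^{\otimes d}\le\Big(\sum_np_n^{1/d}\pi_n\Big)^{\otimes d}. \tag{6}$$

Since $\sum p_n^{1/d}<\infty$, the law of $Y$ is product-bounded. Adding $H(Z)$ multiplies conditional characteristic functions by a factor of modulus one, so $Y$ satisfies (N). The first case now applies to $Y$.

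(c) By Remark 1 and Lemma 1, the first case of (b) applies with a weight that has a finite $r$th moment. The residual vector $R$ has density at most $Cw$. Hence $F(Z)=X-R$ lies in $L^r$. □

With light tails, condition (N) can be dropped.

**Theorem 2.** *Let the law of $Z$ have no atoms. Suppose that almost every conditional law of $X$ given $Z$ has an exponential moment, of an order that may depend on $Z$. Then $Z$ decouples $X$, and the residuals can be made i.i.d.*

*Proof.* The events $\{\mathbb E(e^{|X|/m}|Z)\le2\}$ increase to an event of probability one. So there is a partition $S_1,S_2,\dots$ determined by $Z$, with $p_n\le2^{1-n}$, such that the law $\mu_n$ of $X$ given $S_n$ has an exponential moment.

Take $s=2$. By (P3) and Lemma 3, there are $v^{\otimes d}$-admissible densities $\rho_n$ with $\mu_n*\rho_n=\pi_n^{\otimes d}$. The mixture $\mu'=\sum p_n\pi_n^{\otimes d}$ is product-bounded by (6). Lemmas 1 and 3 give a 2-weight $w$ and a $w$-admissible density $\rho'$ with $\mu'*\rho'=\pi^{\otimes d}$.

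By (3), (P1) and (P2), each $\rho_n*\rho'$ is $w$-admissible. By (P3), $w$ controls $\mu_n$. Apply Lemma 5(b) on each $S_n$ with the density $\rho_n*\rho'$, and join the shifts. The resulting law is $\sum_np_n\,\mu_n*\rho_n*\rho'=\pi^{\otimes d}$. □

## 4 CAUSAL DISCOVERY BASED ON FREE RESIDUALS

Consider any additive noise model with Lipschitz mechanisms, whose errors have densities and exponential moments. Theorem 2 solves (1) for every pair $x,y$ and every nonempty set $Z$ of other variables. The solutions are nonlinear, because the residuals have polynomial tails.

The conjecture recorded in Reference [17], read with arbitrary Borel functions, therefore fails at every edge of every faithful model of this kind with at least three variables. A PC algorithm that deleted an edge whenever (1) is solvable would return the empty graph.

By contrast, $x-f(Z)\perp\!\!\!\perp(y-g(Z),Z)$ does imply CI [18]. One could try to make this condition cheaper to test by requiring independence from only part of $Z$. For bounded variables, omitting a single continuous variable already makes it always satisfiable.

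**Theorem 3.** *Fix $c_0,M,r>0$ and $d$. There is a density $\pi$ with a finite $r$th moment that has the following property. Let $Z=(Z',z)$, where the conditional law of the scalar $z$ given $Z'$ almost surely has no atoms. Suppose that $\mathbb E(e^{c_0|X-m(Z)|}|Z')\le M$ for some Borel $m$. Then, for some Borel $F$, the vector $X-F(Z)$ has density $\pi^{\otimes d}$ and is independent of $Z'$.*

*Proof.* We may assume $m=0$. Take $s=r+2$ and the common density $\pi$ from Lemma 3. Let $U$ be the conditional distribution function of $z$ given $Z'$, evaluated at $z$. Then $U$ is uniform on $[0,1]$ and independent of $Z'$. Let $\phi(\zeta,t,\cdot)$ be the characteristic function of a regular conditional law of $X$ given $Z'=\zeta$ and $U=t$.

For almost every $\zeta$, apply Lemmas 3 and 5(b) given $Z'=\zeta$, with $U$ as the conditioning variable. We obtain a measurable $h:[0,1]\to\mathbb R^d$ with
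$$\int_0^1\phi(\zeta,t,\theta)\,e^{i\theta\cdot h(t)}dt=\prod_j\hat\pi(\theta_j)\qquad\text{for all }\theta\in\mathbb Q^d.$$
The left side is Borel in $\zeta$. It is continuous in $h$ on the Polish space $L^0([0,1];\mathbb R^d)$ of convergence in measure. So the solutions $(\zeta,h)$ form a Borel set.

By the Jankov–von Neumann theorem [10, Theorem 18.1], a Borel subset of a product of Polish spaces has a universally measurable selection over its projection. After modification on a null set, the selection $\zeta\mapsto h_\zeta$ is Borel, and it has a jointly Borel version $h(\zeta,t)$. Put $F(Z)=-h(Z',U)$. The law of $X-F(Z)$ given $Z'$ is then $\pi^{\otimes d}$. □

In particular, two models with the same bound can be given exactly the same residual law, even if one satisfies CI and the other has $x=y$.

We next evaluate the criterion in linear SEMs, the setting of Reference [17]. Write
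$$X=(x,y)=\sum_{i=1}^l\mathbf a_i\varepsilon_i,\qquad Z=\sum_{i=1}^l\mathbf c_i\varepsilon_i,$$
with independent errors $\varepsilon_i$ and at least one $\mathbf c_i\ne0$. Call $\varepsilon_i$ *shared* if both coordinates of $\mathbf a_i$ are nonzero.

**Theorem 4.** *Suppose that each $\varepsilon_i$ has a density, and that the zero set of its characteristic function is nowhere dense.*

*(a) If the errors have a moment of order above one, then (1) has a solution.*

*(b) Suppose that each density lies between two positive multiples of $(1+|t|)^{-1-\alpha}$, where $0<\alpha\le1$. Then (1) has a solution if and only if every shared error has $\mathbf c_i\ne0$.*

*Proof.* The law of $Z$ has no atoms. Let $X'$ collect the terms of $X$ with $\mathbf c_i\ne0$, and let $X''$ collect the others. Write $\phi_i$ for the characteristic function of $\varepsilon_i$. If $\theta$ were a common zero of $X'$, then
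$$\prod_{\mathbf c_i\ne0}\phi_i(\theta\cdot\mathbf a_i+\tau\cdot\mathbf c_i)=0\qquad\text{for all }\tau.$$
This is impossible, since each factor vanishes on a nowhere dense set of $\tau$. So (N) holds, and (a) follows from Remark 1 and Theorem 1. For (b), we must decide whether (T) holds.

*Case 1: some shared error, say $\varepsilon_1$, has $\mathbf c_1=0$.* Given $\omega$, choose $L$ with $\mathbb E[\omega(Z);|X-\mathbf a_1\varepsilon_1|\le L]>0$. The error $\varepsilon_1$ is independent of $(Z,X-\mathbf a_1\varepsilon_1)$. So, for $j\ge1$, the weighted law gives mass at least $cj^{-1-\alpha}$ to a square of fixed size centered at $j\mathbf a_1$.

The projections of these squares on either axis have bounded overlap. Hence (2) would give $j^{-1-\alpha}\le b_jb_j'$ for summable sequences $b$ and $b'$. By the Cauchy–Schwarz inequality, $\sum_jj^{-(1+\alpha)/2}$ would converge. Thus (T) fails.

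*Case 2: every shared error has $\mathbf c_i\ne0$.* Now $X''$ has independent coordinates, so its law is product-bounded. A convolution of product-bounded measures is product-bounded, with the sequence $(a*a')_j+(a*a')_{j-1}$. It therefore suffices to prove (T) for $X'$.

Choose $\tau$ with $\tau\cdot\mathbf c_i\ne0$ whenever $\mathbf c_i\ne0$, and fix $L$. For large $t$, the event $\{|X'|>t,\ |\tau\cdot Z|\le L\}$ forces two different errors $\varepsilon_i,\varepsilon_j$ entering $Z$ to exceed $ct$ in modulus. The first does so with probability $O(t^{-\alpha})$. Given all the other errors, $\varepsilon_j$ must also lie in an interval of bounded length, so the second contributes a factor $O(t^{-1-\alpha})$. The event thus has probability $O(t^{-1-2\alpha})$.

As $L$ is arbitrary, $\mathbb E(|X'|^{1+\alpha}|Z)<\infty$ almost surely. Remark 1 gives (T). □

Part (a) covers the uniform errors used in the simulations of Reference [17], and part (b) covers Cauchy errors. If no total effects cancel, the condition in (b) says that every common ancestor of $x$ and $y$ is an ancestor of $Z$, where each variable counts as its own ancestor. For example, with Cauchy errors and $Z=\{z\}$, relation (1) is solvable in $x\to y\to z$ and unsolvable in $z\to x\to y$.

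## 5 EVALUATION OF THE HYPOTHESES

### 5.1 Effect of the Tails

We show that the moment orders in Remark 1 and Theorem 1(c) cannot be lowered, even to the endpoint. Fix $r\ge0$, and let
$$\mathbb P(J=j)\propto j^{-d(r+1)}(\log j)^{-d},\qquad j\ge2.$$
Put $X=(J,\dots,J)+U$, where $U$ is uniform on the unit cube and $J,U,Z$ are independent. Then (N) holds with $X'=0$, and $X$ has a finite moment of order $d(r+1)-1$.

Suppose that $R=X-F(Z)$ has independent coordinates with finite $r$th moments. Choose $L$ with $\mathbb P(|U-F(Z)|\le L)>0$. Then
$$c\,\mathbb P(J=j)\le\prod_i\mathbb P(|R_i-j|\le L).$$
The inequality of arithmetic and geometric means gives $\sum_jj^r\,\mathbb P(J=j)^{1/d}<\infty$. But this series is a multiple of $\sum_j1/(j\log j)$. So no solution exists when $r=0$, and no solution lies in $L^r$ when $r>0$.

### 5.2 Effect of Common Zeros

Condition (N) cannot be deleted from Theorem 1(b), and the exponential moment in Theorem 2 cannot be replaced by moments of all orders. One example shows both.

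Let $Z$ be uniform on $[0,1]$. Let $\chi$ be smooth, positive on $D=(4,5)\times(3,5)$, and zero elsewhere. Define
$$G_z(\theta)=\chi(\theta)\exp\Big(iz\,\frac{\theta_2-4}{\theta_1-4}\Big)\quad\text{on }D,$$
and $G_z=0$ elsewhere. Since $\chi$ vanishes to infinite order on the line $\theta_1=4$, this function is smooth in $(z,\theta)$. Let $q_z$ be the real Schwartz function with transform $G_z(\theta)+\overline{G_z(-\theta)}$.

The envelope $e(u)=\sup\{|q_z(u+t)|:z\in[0,1],\,|t|\le1\}$ decreases rapidly. For large $C$, the Schwartz function $p=C\,e*\sigma^{\otimes2}$ satisfies $p\ge2|q_z|$ for all $z$, and its spectrum lies in $[-1,1]^2$. Give $(x,y)$ the conditional density $(p+q_z)/\int p$. This density is smooth and has all moments.

The conditional characteristic function vanishes at $(\theta_1,0)$ for $|\theta_1|>1$. Hence, for any $f$, the characteristic function of $x-f(Z)$ vanishes outside $[-1,1]$. If (1) held, we would therefore have
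$$\mathbb E\big[G_Z(\theta)\,e^{-i\theta_1f(Z)-i\theta_2g(Z)}\big]=0\qquad\text{on }D.$$
Put $\theta=(4+t,4+\ell t)$, divide by $\chi(\theta)$, and let $t\downarrow0$. This gives
$$\int_0^1e^{i\ell z}e^{-4i(f(z)+g(z))}dz=0\qquad\text{for every real }\ell.$$
A function of modulus one on $[0,1]$ cannot have a vanishing Fourier transform. So (1) has no solution.

### 5.3 Effect of Restricting the Functions

Bounded solutions need not exist, even for bounded variables. Let $x=\varepsilon_1$ and $y=\varepsilon_1+\varepsilon_2$, where the errors are uniform on $[-1,1]$ and $\varepsilon_1,\varepsilon_2,Z$ are independent. Write $M(\cdot)$ for the essential supremum, which is additive over independent summands. If bounded $f$ and $g$ gave independent residuals $R_1$ and $R_2$, then
$$1+M(g-f)=M(R_1-R_2)=M(R_1)+M(-R_2)=3+M(-f)+M(g).$$
This contradicts $M(g-f)\le M(g)+M(-f)$. If $Z$ has compact support, continuous solutions are excluded as well.

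Smoothness alone does not make dependence minimization informative, however. Any solution $F$ is a limit in probability of smooth bounded maps. The corresponding residual laws converge weakly to a product law, so any weakly continuous measure of dependence has infimum zero over such maps.

Accuracy of the regression does give protection. If all variables are square integrable, the law of total covariance shows that (1) forces
$$\|f(Z)-\mathbb E(x|Z)\|_2\,\|g(Z)-\mathbb E(y|Z)\|_2\ge|\mathbb E\operatorname{Cov}(x,y|Z)|.$$
This is the familiar product of regression errors that appears in Reference [16].

## 6 CONCLUSION

This article determines when functions of an atomless $Z$ can make residuals exactly independent. Under an exponential moment they always can. Under condition (N), they can if and only if the tail condition (T) holds, and the resulting moment thresholds are optimal. For laws that satisfy neither hypothesis, (T) is still necessary but not always sufficient, and we do not have a full classification.

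For causal discovery with light tails, the existence of independent residuals says nothing about the graph. The evidence in a two-residual test comes from the restrictions placed on the regression functions, such as linearity or closeness to the conditional expectation.

## REFERENCES

[1] D. Chicharro, S. Panzeri, and I. Shpitser. 2019. Conditionally-additive-noise models for structure learning. arXiv:1905.08360.

[2] J. Chover, P. Ney, and S. Wainger. 1973. Functions of probability measures. *J. Analyse Math.* 26, 255–302.

[3] C. De Lellis and L. Székelyhidi Jr. 2009. The Euler equations as a differential inclusion. *Ann. of Math.* 170, 1417–1436.

[4] J.-P. Demailly. 2012. *Complex Analytic and Differential Geometry*. Institut Fourier.

[5] A. Dvoretzky, A. Wald, and J. Wolfowitz. 1951. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.* 22, 1–21.

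[6] R. Eldan. 2013. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 532–569.

[7] S. R. Flaxman, D. B. Neill, and A. J. Smola. 2016. Gaussian processes for independence tests with non-iid data in causal inference. *ACM Trans. Intell. Syst. Technol.* 7, 2, Article 22.

[8] M. Grosse-Wentrup, D. Janzing, M. Siegel, and B. Schölkopf. 2016. Identification of causal relations in neuroimaging data with latent confounders: An instrumental variable approach. *NeuroImage* 125, 825–833.

[9] L. Hörmander. 1990. *An Introduction to Complex Analysis in Several Variables* (3rd ed.). North-Holland.

[10] A. S. Kechris. 1995. *Classical Descriptive Set Theory*. Springer.

[11] T. N. Maeda and S. Shimizu. 2021. Discovery of causal additive models in the presence of unobserved variables. arXiv:2106.02234.

[12] J. Mooij, D. Janzing, J. Peters, and B. Schölkopf. 2009. Regression by dependence minimization and its application to causal inference in additive noise models. In *Proceedings of the 26th International Conference on Machine Learning*. 745–752.

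[13] R. K. Patra, B. Sen, and G. J. Székely. 2016. On a nonparametric notion of residual and its applications. *Statist. Probab. Lett.* 109, 208–213.

[14] L. Pomatto, P. Strack, and O. Tamuz. 2020. Stochastic dominance under independent noise. *J. Polit. Econ.* 128, 1877–1900.

[15] I. Z. Ruzsa and G. J. Székely. 1988. *Algebraic Probability Theory*. Wiley.

[16] R. D. Shah and J. Peters. 2020. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48, 1514–1538.

[17] H. Zhang, S. Zhou, J. Guan, and J. Huan. 2019. Measuring conditional independence by independent residuals for causal discovery. *ACM Trans. Intell. Syst. Technol.* 10, 5, Article 50.

[18] H. Zhang, S. Zhou, K. Zhang, and J. Guan. 2017. Causal discovery using regression-based conditional independence tests. In *Proceedings of the Thirty-First AAAI Conference on Artificial Intelligence*. 1250–1256.
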